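# Limits to Pointwise Estimation of a Function from Ergodic Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Nobel and Adams showed that a square integrable function can be estimated in $L_2$ from its noisy values along the trajectory of an ergodic map, given a reference distribution and a bound on the noise correlations. We show that no scheme improves their conclusion to convergence almost everywhere. For every ergodic map with a non-atomic invariant distribution, every scheme fails in this sense for the indicator of some open set. This remains true when the map is known, there is no noise, and any fixed number of independent trajectories is observed. More generally, a stationary ergodic Markov chain with known law permits almost everywhere recovery if and only if it has no nontrivial asymptotically invariant sets. A single scheme works for all such chains whose marginal density lies between known positive bounds, provided that the noise is i.i.d. with zero mean and finite variance.

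**Keywords:** regression estimation, pointwise consistency, deterministic sampling, asymptotically invariant sets.

## I Introduction

This paper concerns the recovery of the individual values of a measurable function $f:\mathbb R^d\to\mathbb R$ from observations

$$(X_i,Y_i)=(X_i,f(X_i)+Z_i),\qquad i\ge1. \tag{1}$$

Throughout, the sampling process $\{X_i\}$ is stationary and ergodic with marginal distribution $\mu$.

Following Nobel and Adams [15], let $\mathcal S(\mu_0,\alpha)$ consist of the sampling processes for which $d\mu/d\mu_0$ is bounded and at least $\alpha$. For a function $\kappa$ decreasing to zero, let $\mathcal N(\kappa)$ consist of the stationary, weakly mixing, zero mean noise processes with finite variance $\sigma^2$ and $|\mathrm{Cov}(Z_i,Z_j)|\le\sigma^2\kappa(|i-j|)$. The estimates of [15] converge almost surely in $L_2(\mu)$ for every $f\in L_2(\mu)$ and every independent pair of processes from these families. They need neither regularity of $f$ nor mixing of $\{X_i\}$, so they apply to the trajectories of an ergodic map.

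We ask whether the estimates can also be made to converge to $f(x)$ at almost every $x$. This is possible for i.i.d. samples. For samples taken along a trajectory it turns out to be impossible, unless the trajectory is periodic.

### A Statement of Results

A *scheme* is a sequence of estimates $\hat f_n(x)$, each a Borel function of $x$ and the observations up to time $n$. Let $U$ have distribution $\mu$ and be independent of the samples and the noise. A scheme is *pointwise consistent* for $f$ if $\hat f_n(U)\to f(U)$ with probability one. Equivalently, with probability one, $\hat f_n\to f$ $\mu$-almost everywhere. It is *consistent in probability* if $\hat f_n(U)\to f(U)$ in probability, which follows from $L_2$ consistency.

**A condition on the sampling process.** For Borel sets $B$ let
$$\partial(B)=\mathbb P\{X_1\in B,\ X_2\notin B\}.$$
By stationarity, $\partial(B)=\partial(B^c)$. Borrowing a term from the theory of group actions [17], we call $\{X_i\}$ *strongly ergodic* if

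$$\partial(B_k)\to0\quad\text{implies}\quad \mu(B_k)(1-\mu(B_k))\to0. \tag{2}$$

Thus every asymptotically invariant sequence of sets is trivial. Section III shows that (2) fails for every ergodic map with non-atomic $\mu$.

**A space of functions.** Let $V\subseteq\mathbb R$ be a Borel set with at least two points, and let $\mathcal F(V)$ be the set of Borel functions $f:\mathbb R^d\to V$, modulo $\mu$-null sets. It is complete in the metric $\rho(f,g)=\mu\{f\ne g\}$. A property holds for *generic* $f$ if it holds outside a meager set. By Baire's theorem it then holds on a dense set.

Our lower bound allows the scheme to see $r$ independent copies $\{X_i^1\},\dots,\{X_i^r\}$ of the sampling process. The data at time $n$ are then

$$(X_i^j,\ f(X_i^j)+Z_i^j),\qquad 1\le i\le n,\ \ 1\le j\le r. \tag{3}$$

Here the $Z_i^j$ are any random variables not depending on $f$, and they may all be zero. The scheme may depend on the joint law of the samples and the noise.

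**Theorem 1** *Suppose that $\{X_i\}$ is not strongly ergodic. Fix $r\ge1$, the noise, and any scheme based on (3).*

*a. For generic $f\in\mathcal F(V)$, either no subsequence of $\hat f_n(U)$ converges to $f(U)$ in probability, or with probability one every point of $V$ is a limit point of $\{\hat f_n(U)\}$.*

*b. Suppose that the scheme is consistent in probability for the indicator of every open set. Then for each $\epsilon>0$ there is an open set $E$ with $\mu(E)<\epsilon$ such that, when $f=I_E$, the value $1$ is a limit point of $\{\hat f_n(U)\}$ with probability one.*

*In particular, no scheme is pointwise consistent for the indicators of all open sets.*

A trajectory is a degenerate Markov chain. Among Markov chains, Theorem 1 identifies the only obstruction.

**Theorem 2** *For a stationary ergodic Markov chain $\{X_i\}$ the following are equivalent. The schemes in (ii) and (iii) may depend on the law of the chain.*

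*(i) The chain is strongly ergodic.*

*(ii) In the absence of noise, some scheme is pointwise consistent for the indicator of every open set.*

*(iii) For each $\kappa$, some scheme is pointwise consistent for every $f\in L_2(\mu)$ and every noise process in $\mathcal N(\kappa)$ independent of the chain.*

When the noise is i.i.d., the transition probabilities need not be known.

**Theorem 3** *Given $\mu_0$ and $\alpha\in(0,1)$, there is a single scheme that is pointwise consistent for every strongly ergodic stationary Markov chain with $\alpha\le d\mu/d\mu_0\le1/\alpha$, every $f\in L_2(\mu)$, and every i.i.d. noise process with zero mean and finite variance that is independent of the chain.*

**Examples:** Suppose that the law of $(X_1,X_2)$ has a nonzero absolutely continuous part $h\,d(\mu\times\mu)$. Then (2) holds. Otherwise Lemma 1 below would give sets with $\partial(B_k)\to0$ and $I_{B_k}\to p\in(0,1)$ weakly, whereas weak convergence forces $\liminf\partial(B_k)\ge p(1-p)\int h\,d(\mu\times\mu)$. Thus pointwise recovery from a trajectory becomes possible if, at each step, the trajectory restarts from $\mu$ with a fixed positive probability, however small.

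Next let $\{X_i\}$ be an ergodic random walk on $[0,1)$ modulo one, with uniform marginal and i.i.d. steps distributed as $\xi$. Parseval's identity gives
$$\partial(B)=\sum_{m\ne0}|\widehat{I_B}(m)|^2\,(1-E\cos2\pi m\xi),$$
so (2) holds if $\sup_{m\ne0}E\cos2\pi m\xi<1$. If the supremum is one, the sets $\{x: mx \bmod 1<1/2\}$ show that (2) fails. By Dirichlet's approximation theorem, pointwise recovery is therefore impossible whenever $\xi$ is discrete. It is possible when $\xi$ has the Cantor distribution, since then $|Ee^{2\pi im\xi}|=\prod_{j\ge1}|\cos(2\pi m3^{-j})|\le1/2$ for $m\neq0$.

### B Connection to Previous Work

For i.i.d. observations, pointwise consistency without regularity assumptions was established by Devroye [4] for bounded responses; see Walk [18] for integrable responses. Yakowitz, Györfi, Kieffer and Morvai [19] obtained it for ergodic observations when the regression function has a known Lipschitz constant.

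Several negative results are known for dependent observations. Nobel [14] showed that no regression scheme is consistent for all ergodic processes. Hanneke [6] showed that no inductive learning rule succeeds for every sampling process that admits a consistent rule. Adams and Nobel [1] showed that no scheme achieves $\mu\{\hat F_n\ne F\}\to0$ for all ergodic Lebesgue measure preserving maps $F$. In each case the process is chosen to defeat the scheme. Györfi, Morvai and Yakowitz [5] used an odometer and a rotation to defeat particular partitioning estimates. In Theorem 1 the process is fixed and known, the scheme is arbitrary, and $L_2$ estimation remains possible.

The closest results in spirit come from harmonic analysis. Bourgain [2] showed that small translates of a bounded function need not converge to it almost everywhere. Karagulyan [8] showed that convolutions with discrete probability measures concentrating near zero, with no mass at zero, oscillate between $0$ and $1$ almost everywhere for some indicator function. These theorems concern linear, translation invariant operators, and do not cover estimates like those of [15], which choose their resolution from the responses. Theorem 1 assumes neither linearity nor a group structure.

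We use several existing ideas. Almost invariant sets and Baire category were combined to prove divergence of linear averages by del Junco and Rosenblatt [3]. Lemma 1 is a version of a standard fact about asymptotically invariant sequences [7]. Lemma 3 joins the maximality argument that gives local expansion for strongly ergodic actions [11, 12] to the resolvent method of Kipnis and Varadhan [9]. The intervals in Section II.B are local versions of the selection rule of [15], which is related to that of Lepskii [10]. The main new ingredients are the splicing argument of Lemma 2 and the use of one-sided sample counts in the proof of Theorem 3.

### C Outline

Section II describes the estimates of Theorems 2 and 3. Section III applies Theorem 1 to trajectories and to the estimation of an ergodic map. Section IV shows that the obstruction disappears when $f$ lies in a known $\sigma$-compact class. The three theorems are proved in Section V.

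## II Description of the Estimates

Let $\pi_1,\pi_2,\dots$ be nested finite Borel partitions of $\mathbb R^d$ such that, for every $x$, the diameter of the cell $\pi_k[x]$ containing $x$ tends to zero. These partitions generate the Borel sets. By the martingale convergence theorem, the conditional expectations $f_k$ of $f\in L_2(\mu)$ given $\pi_k$ converge to $f$ almost everywhere and in the norm $\|\cdot\|_\mu$ of $L_2(\mu)$. Write
$$\mu_n(g)=\frac1n\sum_{i=1}^ng(X_i),\qquad \mu_n(B)=\mu_n(I_B),\qquad \bar\kappa(n)=\frac2n\sum_{s=0}^{n-1}\kappa(s).$$
Note that $\bar\kappa(n)\to0$. As $\kappa$ is monotone, noise in $\mathcal N(\kappa)$ satisfies

$$E\Big(\frac1n\sum_{l=1}^n w_lZ_{i_l}\Big)^2\le\sigma^2\,\bar\kappa(n) \tag{4}$$

for all distinct times $i_1,\dots,i_n$ and all constants $|w_l|\le1$.

### A Estimates for a Known Chain

Define
$$\delta_n=\sup\Big\{E\Big|\mu_n(g)-\int g\,d\mu\Big|:\ \|g\|_\mu\le1\Big\}.$$
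We show in Section V that $\delta_n\to0$ for strongly ergodic chains. Choose $n_1<n_2<\cdots$ with $|\pi_k|\,(\delta_{n_k}+\bar\kappa(n_k)^{1/2})\le2^{-k}$. For $n_k\le n<n_{k+1}$ the estimate is

$$\psi_k(x)=\frac{1}{n_k\,\mu(\pi_k[x])}\sum_{i=1}^{n_k}Y_i\,I\{X_i\in\pi_k[x]\}. \tag{5}$$

Here and below, an estimate is set to zero where it is otherwise undefined.

### B Estimates for an Unknown Chain

Let $a_k$ be the least positive $\mu_0$-measure of a cell of $\pi_k$, and now set $n_k=4^k\lceil a_k^{-2}\rceil$. Let $N_k(x)$ be the number of $i\le n_k$ with $X_i\in\pi_k[x]$. Let $\bar Y_k(x)$ and $s_k^2(x)$ be the empirical mean and variance of the corresponding responses. Estimate the noise variance by
$$\Gamma_k=\frac1{n_k}\sum_{i=1}^{n_k}\big(Y_i-\bar Y_k(X_i)\big)^2 .$$

Call stage $k$ *active* at $x$ if $\mu_0(\pi_k[x])>0$ and

$$\frac\alpha2\le\frac{N_k(x)}{n_k\,\mu_0(\pi_k[x])}\le\frac2\alpha. \tag{6}$$

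At active stages define the interval

$$J_k(x)=\Big\{\theta:\ |\theta-\bar Y_k(x)|\le\frac2\alpha\,\big(s_k^2(x)-\Gamma_k\big)_+^{1/2}\Big\}, \tag{7}$$

and at other stages let $J_k(x)=\mathbb R$. Put $\theta_0(x)=0$, and let $\theta_k(x)$ be the point of $J_k(x)$ nearest to $\theta_{k-1}(x)$. The estimate of Theorem 3 is $\hat f_n=\theta_k$ for $n_k\le n<n_{k+1}$. Thus the estimate moves only when the current interval excludes it, and then as little as possible.

## III Deterministic Sampling

### A Estimating a Function from Trajectories

Let $F:\mathbb R^d\to\mathbb R^d$ be $\mu$-preserving and ergodic, and let $X_i=F^{i-1}X_1$, where $X_1$ has distribution $\mu$. If $\mu$ has an atom, it is carried by one periodic orbit, and noiseless recovery is trivial. In every other case Theorem 1 applies.

**Proposition 1** *Suppose that $\mu$ is non-atomic, and fix the noise and the number $r$ of independent trajectories. Then no scheme is pointwise consistent for the indicators of all open sets. If a scheme is consistent in probability for every $f\in\mathcal F([0,1])$, then for generic such $f$, with probability one, every point of $[0,1]$ is a limit point of $\{\hat f_n(x)\}$ for $\mu$-almost every $x$.*

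**Proof:** It suffices to show that (2) fails. Choose $C$ with $0<\mu(C)<\epsilon$, and let $\tau(x)=\min\{i\ge0:F^ix\in C\}$. By ergodicity $\tau$ is finite almost everywhere, and $\mu\{\tau=i\}\le\mu(C)$ for each $i$. Hence some set $B=\{\tau\le i\}$ has measure between $1/2$ and $1/2+\epsilon$. Since $F$ maps $B\setminus C$ into $B$, we have $\partial(B)<\epsilon$. ♣

**Remark:** Some negative results in forecasting can be avoided by issuing estimates only at stopping times [13]. That does not help here, since holding the estimate fixed between stopping times produces a scheme in our sense.

**Remark:** The Markov assumption cannot be removed from Theorem 2. Let $X_1,X_2$ be independent and uniform on $[0,1)$, and let $X_{i+2}=2X_i \bmod 1$. This process is stationary and ergodic, and satisfies (2) because $X_1$ and $X_2$ are independent. But it interleaves two independent trajectories, so Proposition 1 applies with $r=2$. We do not give a criterion for general non-Markov processes.

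### B Estimating the Map Itself

Corollary 1 of [15] gives estimates $\hat F_n$, based on $x,Fx,\dots,F^nx$, that converge in $L_2$ to each ergodic Lebesgue measure preserving map $F$ of the unit interval, for almost every $x$. This result also has no pointwise version.

**Proposition 2** *For any estimates $\hat F_n(u)$ that are Borel functions of $u$ and $x,Fx,\dots,F^nx$, there is an invertible, ergodic, Lebesgue measure preserving map $F$ of $[0,1)$ such that $\hat F_n(u)\to F(u)$ fails on a set of pairs $(x,u)$ of positive measure. If the estimates are $L_2$ consistent for all such maps, then $F$ can be chosen so that $\hat F_n(u)$ diverges for almost every $(x,u)$.*

**Proof:** Let $R$ be an irrational rotation of $[0,1)$, and let $\oplus$ denote addition modulo two. For $f:[0,1)\to\{0,1\}$ define
$$F_f\Big(\frac{y+b}2\Big)=\frac{Ry+(b\oplus f(y))}2,\qquad y\in[0,1),\ b\in\{0,1\}.$$
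This map is invertible and preserves Lebesgue measure.

Suppose that $F_f$ has a nontrivial invariant set. By ergodicity of $R$, that set contains exactly one point $(y+h(y))/2$ over almost every $y$, and so $f=h\oplus(h\circ R)$. If both $f$ and $1-f$ had this form, so would the constant $1$. The corresponding $h$ would be nonconstant and $R^2$-invariant, which is impossible. Thus at least one of $F_f$ and $F_{1-f}$ is ergodic.

For each $b,c\in\{0,1\}$ define a scheme for estimating $f$ as follows. From the noiseless values of $f$ at $y,\dots,R^{n-1}y$, compute the first $n+1$ points of the $F_f$-trajectory of $(y+b)/2$, form $\hat F_n$, and set
$$\hat f_n(u)=\Big|\,2\hat F_n\Big(\frac{u+c}2\Big)-Ru-c\,\Big|.$$
The right side depends continuously on the value of $\hat F_n$, and equals $f(u)$ when that value is correct.

The alternative in Theorem 1a holds for all four schemes for generic $f\in\mathcal F(\{0,1\})$. As $f\mapsto1-f$ is an isometry, there is an $f$ for which it holds at both $f$ and $1-f$. We may therefore take $F_f$ to be ergodic. Either branch of the alternative contradicts pointwise consistency. If the estimates are $L_2$ consistent, the first branch is excluded, so all four schemes diverge almost everywhere. ♣

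## IV Estimates for Restricted Classes

The estimates of [15] adapt to the regularity of $f$ and the dependence of the samples at once. For pointwise convergence, adaptation to the dependence alone is still possible. It is enough to know any $L_2$ rate of approximation for $f$, however slow.

**Proposition 3** *Given $\mu_0,\alpha,\kappa$ and a $\sigma$-compact set $\mathcal K\subseteq L_2(\mu_0)$, there is a scheme that is pointwise consistent for every $f\in\mathcal K$, every $\{X_i\}\in\mathcal S(\mu_0,\alpha)$, and every $\{Z_i\}\in\mathcal N(\kappa)$ independent of $\{X_i\}$.*

**Proof:** Write $\mathcal K$ as an increasing union of compact sets $\mathcal K_k$. In this proof let $f_k$ be the conditional expectation under $\mu_0$. The convergence $f_k\to f$ in $L_2(\mu_0)$ is uniform on compact sets. After passing to a subsequence of the partitions, we may assume that $\|f-f_k\|_{\mu_0}\le2^{-k}$ on $\mathcal K_k$.

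Choose $l_k$ so that $\bar\kappa(l)\le4^{-k}$ for $l\ge l_k$. Let $\tau_0=0$. Let $\tau_k$ be the first $n>\tau_{k-1}$ at which each $A\in\pi_k$ with $\mu_0(A)>0$ contains at least $\max\{l_k,\alpha n\mu_0(A)/2\}$ samples. These times are almost surely finite by the ergodic theorem. For $\tau_k\le n<\tau_{k+1}$, use the histogram $\psi_k$ that averages the first $\tau_k$ responses within the cells of $\pi_k$.

On each cell, $\psi_k-f_k$ is an average of values of $f-f_k$ plus an average of noise variables. Applying (4) conditionally on $\{X_i\}$ gives
$$E\int|\psi_k-f_k|\,d\mu_0\le\frac2\alpha\,E\sup_n\mu_n(|f-f_k|)+\sigma2^{-k}.$$
The dominated ergodic theorem [16] states that $E\sup_n\mu_n(|g|)^2\le4\|g\|_\mu^2$. Since $d\mu/d\mu_0$ is bounded, the right side above is $O(2^{-k})$ for each $f\in\mathcal K$. Hence $\sum_k|\psi_k-f_k|$ is almost surely finite almost everywhere, and $\psi_k\to f$. ♣

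## V Derivations

The first lemma provides partitions that are spread evenly through space, but whose cells the sampling process rarely leaves.

**Lemma 1** *Suppose that (2) fails, and let $G=\{0,1\}^s$ with $s\ge1$. There are Borel maps $\phi_k:\mathbb R^d\to G$ and positive numbers $q_a$, $a\in G$, with sum one, such that*

*a. $\mathbb P\{\phi_k(X_1)\ne\phi_k(X_2)\}\to0$;*

*b. $I\{\phi_k=a\}\to q_a$ weakly in $L_2(\mu)$ for each $a\in G$.*

**Proof:** Choose $B_k$ with $\partial(B_k)\to0$ and $\mu(B_k)\to p\in(0,1)$. For bounded $g$ and each $n$, stationarity gives
$$\Big|\int_{B_k}g\,d\mu-E\big[I_{B_k}(X_1)\,\mu_n(g)\big]\Big|\le2n\,\partial(B_k)\sup|g| .$$
It follows that
$$\limsup_k\Big|\int_{B_k}g\,d\mu-p\int g\,d\mu\Big|\le E\Big|\mu_n(g)-\int g\,d\mu\Big|,$$
which tends to zero as $n\to\infty$ by the ergodic theorem. This proves the case $s=1$, with $\phi_k=I_{B_k}$.

Given maps $\phi_k$ for some $s$, let $\{g_i\}$ be dense in $L_2(\mu)$. Choose $l(k)\ge k$ such that
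$$\Big|\int g_i\,I\{\phi_k=a\}\,(I_{B_{l(k)}}-p)\,d\mu\Big|<1/k\qquad\text{for all } i\le k,\ a\in G.$$
The maps $(\phi_k,I_{B_{l(k)}})$ then satisfy the lemma for $s+1$. ♣

Part b implies that $\mu$ is non-atomic. It also implies that, for every event $H$ and all $c,a_1,\dots,a_r\in G$,

$$\mathbb P\big(H\cap\{\phi_k(U)=c,\ \phi_k(X_1^j)=a_j\text{ for } 1\le j\le r\}\big)\to q_c\,q_{a_1}\cdots q_{a_r}\,\mathbb P(H). \tag{8}$$

To see this, condition $I_H$ on $(U,X_1^1,\dots,X_1^r)$, and approximate the result in $L_2(\mu^{r+1})$ by finite sums of product functions.

### A Proof of Theorem 1

We repeatedly use the following observation. Suppose that an event or bounded random variable depends on $f$ only through its values at finitely many random points, each with distribution $\mu$. Then its probability or expectation is $\rho$-continuous in $f$.

In particular, $L_n(f)=E\min\{1,|\hat f_n(U)-f(U)|\}$ is continuous, and
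$$\mathcal C=\{f\in\mathcal F(V):\ \liminf_nL_n(f)=0\}$$
is the set of $f$ for which some subsequence of the estimates is consistent in probability.

Given $t\in V$ and $N\ge1$, say that the scheme *hits* at time $n$ if $n\ge N$ and $|\hat f_n(U)-t|<1/N$. Let $m_{t,N}(f)$ be the probability that it never hits. This is a decreasing limit of continuous functions of $f$, so it is upper semicontinuous.

Call $\mathcal H\subseteq\mathcal F(V)$ *closed under splicing* if $gI_B+hI_{B^c}\in\mathcal H$ whenever $g,h\in\mathcal H$ and $B$ is Borel.

**Lemma 2** *Suppose that (2) fails. Let $\mathcal H$ be closed under splicing and contain the constant $t$. Let $\mathcal B=\{f\in\mathcal H:\rho(f,g)<\delta\}$, where $g\in\mathcal H$ and $\delta>0$. If $\mathcal C\cap\mathcal B$ is dense in $\mathcal B$, then $\inf_{\mathcal B}m_{t,N}=0$ for every $N$.*

**Proof:** Take $G=\{0,1\}^s$ with $1/|G|<\delta$, regarded as a group under addition modulo two. Let $\phi_k$ and $q_a$ be as in Lemma 1, and fix $\eta>0$. Call a family $\mathbf f=(f_a)_{a\in G}$ of members of $\mathcal B$ *admissible* if

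$$\mu\{x:\ f_a(x)\ne t\text{ for every }a\in G\}<\eta. \tag{9}$$

Such families exist: divide $\mathbb R^d$ into $|G|$ sets of equal measure, and let $f_a$ equal $t$ on the $a$'th set and $g$ elsewhere. The admissible families form an open subset of $\mathcal B^G$, so those with all members in $\mathcal C$ are dense among them.

For $\mathbf a=(a_1,\dots,a_r)\in G^r$, run the scheme with $f_{a_j}$ in place of $f$ along the $j$'th copy of the sampling process. Let $M_n(\mathbf f,\mathbf a)$ be the event that there is no hit up to time $n\le\infty$. Define
$$S_n(\mathbf f)=\sum_{\mathbf a\in G^r}\mathbb P\big(M_n(\mathbf f,\mathbf a)\big),\qquad S_*=\inf\{S_\infty(\mathbf f):\mathbf f\text{ admissible}\}.$$
The term of $S_\infty(\mathbf f)$ with $\mathbf a=\mathbf 0$ is $m_{t,N}(f_0)$. As $\eta$ is arbitrary, it suffices to prove that $S_*\le|G|^r\eta$.

We first claim that for every admissible $\mathbf f$ and every finite $n$,

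$$S_*\le S_n(\mathbf f)-\mathbb P\big(M_n(\mathbf f,\mathbf 0)\cap\{f_0(U)=t\}\big). \tag{10}$$

Suppose that $f_0\in\mathcal C$. A subsequence of the estimates of $f_0$ then converges almost surely to $f_0(U)$. Thus $M_\infty(\mathbf f,\mathbf 0)$ is contained, up to a null set, in $M_n(\mathbf f,\mathbf 0)\cap\{f_0(U)\ne t\}$, and the right side of (10) is at least $S_\infty(\mathbf f)$. The right side is continuous in $\mathbf f$, so (10) extends by density to all admissible families.

Now fix an admissible $\mathbf f$, and splice its members by setting
$$f_a^k(x)=f_{a+\phi_k(x)}(x),\qquad a\in G.$$
These functions lie in $\mathcal H$. At each $x$ their values are a permutation of the values $f_a(x)$, so (9) is preserved. By Lemma 1b,
$$\rho(f_a^k,g)\to\sum_{c\in G}q_c\,\rho(f_{a+c},g)<\delta .$$
Hence $\mathbf f^k=(f_a^k)_{a\in G}$ is admissible for large $k$.

Fix a finite $n$, and let $\boldsymbol\xi_k=(\phi_k(X_1^1),\dots,\phi_k(X_1^r))$. By Lemma 1a, with probability tending to one, $\phi_k$ is constant along the first $n$ samples of each copy. On this event, the data produced by $(\mathbf f^k,\mathbf a)$ up to time $n$ equal those produced by $(\mathbf f,\mathbf a+\boldsymbol\xi_k)$, for every $\mathbf a$. Since translation permutes $G^r$,

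$$S_n(\mathbf f^k)\to S_n(\mathbf f). \tag{11}$$

The same identity of the data, together with (8) and (9), gives

$$
\begin{aligned}
\lim_k\ &\mathbb P\big(M_n(\mathbf f^k,\mathbf 0)\cap\{f_0^k(U)=t\}\big)\\
&=\sum_{\mathbf a\in G^r}\sum_{c\in G}q_c\,q_{a_1}\cdots q_{a_r}\,\mathbb P\big(M_n(\mathbf f,\mathbf a)\cap\{f_c(U)=t\}\big)\\
&\ge\gamma\,\big(S_n(\mathbf f)-|G|^r\eta\big),
\end{aligned}
\tag{12}
$$

where $\gamma=(\min_aq_a)^{r+1}\in(0,1)$.

Apply (10) to $\mathbf f^k$, and let $k$ and then $n$ tend to infinity. By (11) and (12),
$$S_*\le(1-\gamma)\,S_\infty(\mathbf f)+\gamma\,|G|^r\eta .$$
Taking the infimum over admissible $\mathbf f$ yields $S_*\le|G|^r\eta$. ♣

To prove part a, let $\mathcal O$ be the interior of the closure of $\mathcal C$. The set $\mathcal C\setminus\mathcal O$ is nowhere dense. By upper semicontinuity and Lemma 2 with $\mathcal H=\mathcal F(V)$, each set
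$$\mathcal O_{t,N}=\{f\in\mathcal O:\ m_{t,N}(f)<1/N\}$$
is open and dense in $\mathcal O$. Let $t$ range over a countable dense subset of $V$, and $N$ over the positive integers. A generic $f$ then lies either outside $\mathcal C$ or in every $\mathcal O_{t,N}$.

In the latter case $m_{t,N}(f)=0$ for all $N$, because $m_{t,N}(f)$ is nondecreasing in $N$. So with probability one each of the chosen $t$ is a limit point of $\{\hat f_n(U)\}$. The set of limit points is closed, and therefore contains $V$.

To prove part b, take $V=\{0,1\}$, $t=1$, $E_0=\emptyset$ and $\epsilon_0=\epsilon$. Given an open set $E_{N-1}$ and $\epsilon_{N-1}>0$, let $\mathcal H$ consist of the indicators of sets containing $E_{N-1}$. By outer regularity of $\mu$, the indicators of open sets containing $E_{N-1}$ are dense in $\mathcal H$, and by assumption they lie in $\mathcal C$. Lemma 2 and upper semicontinuity provide an open set $E_N\supseteq E_{N-1}$ with
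$$\mu(E_N\setminus E_{N-1})<\epsilon_{N-1}/2\quad\text{and}\quad m_{1,N}(I_{E_N})<1/N .$$
Choose $0<\epsilon_N\le\epsilon_{N-1}/2$ so that $m_{1,N}<1/N$ on the ball of radius $\epsilon_N$ about $I_{E_N}$.

The open set $E=\bigcup_NE_N$ satisfies $\mu(E\setminus E_N)<\epsilon_N$ for every $N\ge0$. Thus $\mu(E)<\epsilon$ and $m_{1,N}(I_E)<1/N$ for all $N\ge1$. The conclusion follows as in part a. ♣

### B Proof of Theorem 2

Condition (2) contains no rate. Nevertheless, it implies the usual variance bound for functions supported off a small exceptional set.

**Lemma 3** *Let $\{X_i\}$ be a strongly ergodic stationary Markov chain, and let $0<\epsilon<1/4$. There are a Borel set $W$ with $\mu(W)\ge1-\epsilon$ and a constant $K$ such that*
$$E\,\mu_n(g)^2\le K^2/n$$
*for every $n\ge1$ and every Borel function $g$ with $|g|\le I_W$ and $\int g\,d\mu=0$.*

**Proof:** By (2), there is $c>0$ such that $\partial(B)\ge c$ whenever $\epsilon\le\mu(B)\le1-\epsilon$. Consider the sets $D$ with $\mu(D)\le\epsilon$ and $\partial(D)\le c\mu(D)$. This family contains the empty set and is closed under increasing countable unions. It therefore has a member $D$ that is maximal up to null sets. Put $W=D^c$.

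Suppose that $\mu(B)\le1/2$ and $\mu(B\cap W)>0$. Then $\partial(B\cup D)\ge c\mu(B\cup D)$. This follows from maximality if $\mu(B\cup D)\le\epsilon$, and from the choice of $c$ otherwise. Since $\partial(B\cup D)\le\partial(B)+\partial(D)$, we conclude that

$$\partial(B)\ge c\,\mu(B\cap W)\qquad\text{whenever }\mu(B)\le1/2. \tag{13}$$

Let $u\in L_2(\mu)$ have median $b$, and set $\Delta(u)=\big(E(u(X_1)-u(X_2))^2\big)^{1/2}$. Apply (13) to $\{u>s\}$ for $s>b$ and to $\{u\le s\}$ for $s<b$, and integrate over $s$. For $g$ as in the lemma this gives

$$\Big|\int gu\,d\mu\Big|\le\int_W|u-b|\,d\mu\le\frac1c\,E\big(u(X_1)-u(X_2)\big)_+\le\frac{\Delta(u)}c. \tag{14}$$

The transition operator $P$ is a contraction of $L_2(\mu)$, so the equation $(1+1/n)u-Pu=g$ has a solution $u\in L_2(\mu)$. Taking the inner product with $u$ and using (14),
$$\frac{\|u\|_\mu^2}n+\frac{\Delta(u)^2}2\le\frac{\Delta(u)}c .$$
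Hence $\Delta(u)\le2/c$ and $\|u\|_\mu\le\sqrt n/c$. Finally,
$$\sum_{i=1}^ng(X_i)=\mu_n(u)+u(X_1)-u(X_{n+1})+\sum_{i=1}^n\big(u(X_{i+1})-Pu(X_i)\big).$$
By the Markov property, the last sum consists of martingale differences, each with $L_2$ norm at most $\Delta(u)$. The right side thus has norm at most $5\sqrt n/c$, and we may take $K=5/c$. ♣

Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 1. Assume (i), and let $W$ and $K$ be as in Lemma 3. If $|g|\le1$ and $b$ is the mean of $g$ over $W$, then
$$g=b+(g-b)I_W+(g-b)I_{W^c}.$$
It follows that $E|\mu_n(g)-\int g\,d\mu|\le2Kn^{-1/2}+4\epsilon$. Truncating a function with $\|g\|_\mu\le1$ at level $T$ changes it by at most $1/T$ in $L_1(\mu)$. Therefore
$$\delta_n\le T\,(2Kn^{-1/2}+4\epsilon)+2/T .$$
Letting $n\to\infty$, then $\epsilon\to0$, then $T\to\infty$ shows that $\delta_n\to0$.

The estimates (5) are thus well defined. Summing over cells and using (4),
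$$E\int|\psi_k-f_k|\,d\mu\le|\pi_k|\,\big(\delta_{n_k}\|f\|_\mu+\sigma\bar\kappa(n_k)^{1/2}\big)\le2^{-k}(\|f\|_\mu+\sigma).$$
This bound is summable, so $\psi_k(U)-f_k(U)\to0$ with probability one. As $f_k(U)\to f(U)$, statement (iii) follows. ♣

### C Proof of Theorem 3

We show that the distance from $f(x)$ to $J_k(x)$ tends to zero, and that the lengths of these intervals tend to zero along a subsequence. The update rule turns these two facts into convergence of the whole sequence.

*Step 1: $\Gamma_k\to\sigma^2$ with probability one.* Give $\mathbb R^{n_k}$ the norm $|y|^2=n_k^{-1}\sum y_i^2$. Let $\Pi$ be the orthogonal projection that averages coordinates whose samples share a cell of $\pi_k$. Write $\mathbf y=(f(X_i))$ and $\mathbf z=(Z_i)$. Then
$$\big|\Gamma_k^{1/2}-|\mathbf z|\big|\le|\mathbf y-\Pi\mathbf y|+|\Pi\mathbf z| .$$
For $j\le k$ we have $|\mathbf y-\Pi\mathbf y|^2\le\mu_{n_k}((f-f_j)^2)$. By the ergodic theorem, letting $k$ and then $j$ tend to infinity, the first term on the right tends to zero almost surely. At most $1/a_k$ cells are occupied, so $E|\Pi\mathbf z|^2\le\sigma^2/(a_kn_k)\le\sigma^24^{-k}$, and the second term also tends to zero almost surely. The strong law gives $|\mathbf z|\to\sigma$.

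*Step 2: a lower bound on the number of informative samples.* Write $A_k=\pi_k[x]$. For almost every $x$ we have $\mu(A_k)\ge\alpha a_k$ for all $k$. Given a Borel set $B$, take $W$ and $K$ from Lemma 3, and put
$$C_k=A_k\cap B\cap W,\qquad g_k=I_{C_k}-\frac{\mu(C_k)}{\mu(W)}\,I_W .$$
Then
$$\frac{\mu_{n_k}(C_k)}{\mu(A_k)}=\frac{\mu_{n_k}(g_k)}{\mu(A_k)}+\frac{\mu(C_k)}{\mu(A_k)}\cdot\frac{\mu_{n_k}(W)}{\mu(W)} .$$
By Lemma 3, the first term on the right has second moment at most $K^2\alpha^{-2}4^{-k}$, so it tends to zero almost surely. For almost every $x\in B\cap W$, the second term tends to one almost surely, by the martingale and ergodic theorems.

Now let $\mu(W)\to1$ along a sequence, and let $B$ range over the preimages under $f$ of intervals with rational endpoints. We find that for almost every $x$, with probability one,

$$\liminf_k\frac{\#\{i\le n_k:\ X_i\in A_k,\ |f(X_i)-f(x)|<\epsilon\}}{n_k\,\mu(A_k)}\ge1\quad\text{for every }\epsilon>0. \tag{15}$$

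Martingale convergence for $f$ and $f^2$ also shows that, for almost every $x$,

$$\frac1{\mu(A_k)}\int_{A_k}(f-f(x))^2\,d\mu\to0. \tag{16}$$

Fix an $x$ with these properties, and omit it from the notation $N_k,\bar Y_k,s_k,J_k,\theta_k$.

*Step 3: $\operatorname{dist}(f(x),J_k)\to0$ with probability one.* Only active stages need be considered. Take empirical means and variances over the $N_k$ indices $i\le n_k$ with $X_i\in A_k$. Let $\bar f_k,v_k^2$ be those of $f(X_i)$, and $\bar Z_k,\sigma_k^2$ those of $Z_i$.

By (6), $N_k\le2n_k\mu(A_k)/\alpha^2$. So by (15), for each $\epsilon>0$, eventually at least a fraction $\alpha^2/4$ of these indices satisfy $|f(X_i)-f(x)|<\epsilon$. This forces $v_k\ge(\alpha/2)(|\bar f_k-f(x)|-\epsilon)$, and therefore

$$|\bar f_k-f(x)|\le\frac2\alpha\,v_k+o(1). \tag{17}$$

Let $c_k=(N_kv_k)^{-1}\sum Z_i\,(f(X_i)-\bar f_k)$, summed over the same indices, with $c_k=0$ if $v_k=0$. Then

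$$s_k^2=v_k^2+2v_kc_k+\sigma_k^2=(v_k+c_k)^2-c_k^2+\sigma_k^2. \tag{18}$$

Condition on the chain, which determines the active stages. At these stages $N_k\ge\alpha4^k/2$. Both $\bar Z_k$ and $c_k$ have conditional second moment at most $\sigma^2/N_k$, so both tend to zero almost surely. In the same way, the empirical mean of $\min\{Z_i^2,T\}$ converges almost surely to its expectation for each integer $T$. Hence $\liminf\sigma_k^2\ge\sigma^2$.

Step 1 and (18) now give
$$v_k\le(s_k^2-\Gamma_k)_+^{1/2}+o(1).$$
As $\bar Y_k=\bar f_k+\bar Z_k$, the claim follows from (17) and (7).

*Step 4: the lengths $|J_k|$ tend to zero in probability.* The ratio $Q_k=N_k/(n_k\mu(A_k))$ has mean one, and $\liminf Q_k\ge1$ almost surely by (15). Thus $E|Q_k-1|=2E(1-Q_k)_+\to0$. Stage $k$ is active whenever $1/2\le Q_k\le2$, and so it is active with probability tending to one.

By stationarity, $E[Q_kv_k^2]$ is at most the quantity in (16), where we take $v_k=0$ if $N_k=0$. Hence $v_k\to0$ in probability. The weak law of large numbers, applied conditionally on the chain, gives $\sigma_k^2\to\sigma^2$ in probability. By (18) and Step 1, $s_k^2-\Gamma_k\to0$ in probability, which proves the claim. In particular, $\liminf|J_k|=0$ with probability one.

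*Step 5: convergence.* Let $e_k=\operatorname{dist}(f(x),J_k)$. Since $\theta_k$ is the point of $J_k$ nearest to $\theta_{k-1}$, it lies between $\theta_{k-1}$ and the point of $J_k$ nearest to $f(x)$. Therefore
$$|\theta_k-f(x)|\le\max\{|\theta_{k-1}-f(x)|,\ e_k\}.$$
Also $|\theta_k-f(x)|\le|J_k|+e_k$. By induction,
$$\sup_{l\ge k}|\theta_l-f(x)|\le|J_k|+\sup_{l\ge k}e_l .$$
By Steps 3 and 4, the right side has lower limit zero with probability one. Thus $\theta_k(x)\to f(x)$ with probability one for almost every $x$, and Fubini's theorem completes the proof. ♣

## References

[1] T.M. Adams and A.B. Nobel, "Finitary reconstruction of a measure preserving transformation", *Israel J. Math.*, vol.126, pp.309–326, 2001.

[2] J. Bourgain, "Almost sure convergence and bounded entropy", *Israel J. Math.*, vol.63, pp.79–97, 1988.

[3] A. del Junco and J. Rosenblatt, "Counterexamples in ergodic theory and number theory", *Math. Ann.*, vol.245, pp.185–197, 1979.

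[4] L. Devroye, "On the almost everywhere convergence of nonparametric regression function estimates", *Ann. Stat.*, vol.9, pp.1310–1319, 1981.

[5] L. Györfi, G. Morvai, and S. Yakowitz, "Limits to consistent on-line forecasting for ergodic time series", *IEEE Trans. Inform. Theory*, vol.44, pp.886–892, 1998.

[6] S. Hanneke, "Learning whenever learning is possible: universal learning under general stochastic processes", *J. Mach. Learn. Res.*, vol.22, 2021.

[7] V.F.R. Jones and K. Schmidt, "Asymptotically invariant sequences and approximate finiteness", *Amer. J. Math.*, vol.109, pp.91–114, 1987.

[8] G.A. Karagulyan, "On the sweeping out property for convolution operators of discrete measures", *Proc. Amer. Math. Soc.*, vol.139, 2011; arXiv:1210.1956.

[9] C. Kipnis and S.R.S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions", *Comm. Math. Phys.*, vol.104, pp.1–19, 1986.

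[10] O.V. Lepskii, "Asymptotically minimax adaptive estimation I: upper bounds, optimally adaptive estimates", *Theory Probab. Appl.*, vol.36, pp.682–697, 1991.

[11] K. Li, F. Vigolo, and J. Zhang, "Asymptotic expansion in measure and strong ergodicity", arXiv:2005.05697.

[12] A. Marrakchi, "Strongly ergodic actions have local spectral gap", *Proc. Amer. Math. Soc.*, vol.146, pp.3887–3893, 2018.

[13] G. Morvai and B. Weiss, "Inferring the conditional mean", arXiv:0710.3757.

[14] A.B. Nobel, "Limits to classification and regression estimation from ergodic processes", *Ann. Stat.*, vol.27, pp.262–273, 1999.

[15] A.B. Nobel and T.M. Adams, "Estimating a function from ergodic samples with additive noise", *IEEE Trans. Inform. Theory*, vol.47, pp.2895–2902, 2001.

[16] K. Petersen, *Ergodic Theory*, Cambridge Univ. Press, 1989.

[17] K. Schmidt, "Asymptotically invariant sequences and an action of $SL(2,\mathbb Z)$ on the 2-sphere", *Israel J. Math.*, vol.37, pp.193–208, 1980.

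[18] H. Walk, "Strong universal pointwise consistency of recursive regression estimates", *Ann. Inst. Statist. Math.*, vol.53, pp.691–707, 2001.

[19] S. Yakowitz, L. Györfi, J. Kieffer, and G. Morvai, "Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences", *J. Multivar. Anal.*, vol.71, pp.24–41, 1999.
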